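\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\poly}{\operatorname{poly}}

\title{Window Rules for Unknown I.I.D.\@ Prophets: A Computable\\ Optimum, No Streaming Gap, and Hard Finite Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gambler inspects $n$ independent draws from an unknown distribution, may keep one of them on the spot, and is measured against their expected maximum. She is also given $\beta n$ samples. Correa, D\"utting, Fischer, Schewior, and Ziliotto found her best asymptotic guarantee $\alpha(\beta)$ for $\beta\le 1/(e-1)$, and asked whether streaming algorithms are weaker than unrestricted ones. We prove three results for every $\beta\ge0$.
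First, $\alpha(\beta)$ is within $\eps$ of the value of an explicit linear program of size $2^{\poly((1+\beta)/\eps)}$, whose solution yields an $\eps$-optimal stopping rule for all large $n$. We do not obtain a closed form.
Second, there is no streaming gap. For nonzero values in $[1,U]$, an $\eps$-optimal rule needs $O_{\beta,\eps}(\log\log U)$ bits besides a clock, and every constant guarantee requires $\Omega(\log\log U)$ bits once $n$ exceeds a constant times $\log U$. With $O_\eps(n)$ samples, a single stored value and $O_\eps(1)$ further bits come within $\eps$ of the full-information bound of about $0.745$.
Third, for large $n$ there are known priors on $O_{\beta,\eps}(1)$ candidate distributions under which no rule beats $\alpha(\beta)+\eps$.
The main tool is a normal form for online selection with numerical weights. It also lets us approximate, to any precision and in exponential time, the optimal ratio of the secretary problem under any given downward-closed constraint.
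\end{abstract}

\section{Introduction}

In the i.i.d.\ prophet problem a gambler is shown non-negative random variables $X_1,\dots,X_n$ one at a time, all drawn independently from a distribution $F$. She may keep one of them, and only at the moment it is shown. If she knows $F$, the largest fraction of $\E[\max_i X_i]$ she can guarantee is $\alpha^*\approx0.745$~\cite{HK82,CFHOV}. If she knows nothing about $F$, it is $1/e$~\cite{CDFS}. A seller who sets prices from past transactions lies between these extremes, and the standard model of her situation gives her $\beta n$ additional samples from $F$. Write $\alpha(\beta)$ for the best guarantee in this model as $n\to\infty$.

Correa, D\"utting, Fischer, Schewior, and Ziliotto~\cite{CDFSZ} studied the model from three sides. They proved that $\alpha(\beta)=(1+\beta)/e$ for $\beta\le1/(e-1)$ and improved the lower bounds for larger $\beta$. They implemented their rules in small space, and asked whether streaming algorithms must fall short of unrestricted ones. Finally, they showed that without samples a known prior over $F$ does not help. For larger $\beta$ the published bounds do not meet. At $\beta=1$, for example, they are $0.671$~\cite{CCES} and $\ln2\approx0.693$~\cite{CDFS}. To our knowledge it was not even known whether $\alpha(1)$ can be approximated to arbitrary precision by any algorithm.

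The difficulty is that a stopping rule is a function of real numbers, and that $F$ may be spread over any number of scales. The known impossibility proofs use Ramsey's theorem to find a sparse set of numbers on which a given rule looks only at ranks. On such a set only the largest value matters. The resulting bound, $\beta\ln(1+1/\beta)$ for $\beta\ge1/(e-1)$, tends to $1$ and so cannot be tight throughout. When values are comparable the gambler can exploit their ratios, and a hard distribution may combine both features.

\subsection{Our Contribution}

We identify the numerical information that a worst-case optimal rule needs, and use this to address all three questions for every $\beta$.

\paragraph{Window Rules.}
Cut the logarithmic axis into long windows of equal length, with a random shift. A \emph{window rule} sees the approximate position of each value inside its window, and it sees which of two windows is higher. It does not see where the windows are or how far apart they lie. Theorem~\ref{thm:window} shows that window rules are optimal up to $\eps$ in every finite selection problem with additive weights that satisfies three mild conditions. These hold for i.i.d.\ values with samples and for secretary problems.

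The proof applies Ramsey's theorem to windows rather than to values. Pulling the windows of an instance apart then preserves what the rule sees, but changes the payoffs so that only the top window counts. The key step is that this loses almost nothing: the guarantees for top windows can be added up, after conditioning, to a guarantee for the original instance. Ramsey's theorem is needed only to prove optimality, so its tower-type bounds do not enter the running time.

\paragraph{The Optimal Guarantee.}
We reduce every large horizon $n$ to a single horizon that depends only on $\beta$ and $\eps$, and all distributions to finitely many. What remains is a linear program of size $2^{\poly((1+\beta)/\eps)}$. Its value is within $\eps$ of $\alpha(\beta)$, and its solution is an $\eps$-optimal rule (Theorem~\ref{thm:lp}). The program is far too large to solve at a useful precision as it stands. We give neither a formula for $\alpha(\beta)$ nor a new numerical bound.

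\paragraph{Streaming.}
Because rules that approach $\alpha^*$ estimate quantiles, and quantiles are costly in a stream, it was suggested in~\cite{CDFSZ} that streaming rules might be strictly weaker. They are not. For every $n$ and $\beta$, a rule that stores $\poly((1+\beta)/\eps)$ rounded values comes within $\eps$ of the best rule with the same samples (Theorem~\ref{thm:stream}). For nonzero values in $[1,U]$ this takes $O_{\beta,\eps}(\log\log U)$ bits besides a clock. That order is necessary for any constant guarantee when $n$ exceeds a constant times $\log U$ (Theorem~\ref{thm:space}). With $O(n/\eps)$ further samples one stored value suffices, and the upper and lower bounds on space then differ by an additive constant (Theorem~\ref{thm:one}). We leave open whether one stored value suffices without the further samples.

\paragraph{Known Priors.}
For every $\beta$ and $\eps$ there is a number $m$ such that, for all large $n$, some known prior on $m$ distributions holds the gambler to $\alpha(\beta)+\eps$ (Theorem~\ref{thm:prior}). Thus, in the worst case, the gambler who knows a finite prior, the gambler who knows nothing, and the streaming gambler all face the same curve $\alpha(\beta)$. Our proof gives no explicit bound on $m$.

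\subsection{Further Related Work}

\paragraph{Samples and Priors.}
Rubinstein, Wang, and Weinberg~\cite{RWW} showed that $O_\eps(n)$ samples give $\alpha^*-\eps$. Lower bounds for fixed $\beta$ appear in~\cite{KNR,CDFSZ,CCES}; those of~\cite{CCES} come from rank-based rules for a random-order model. Cristi and Ziliotto~\cite{CZ} obtained near-optimal sample-based rules for non-identical distributions without determining the optimal constant. For $\beta=0$ and priors on $m$ distributions, Fischer and Schewior~\cite{FS} proved that the optimal guarantee is $1/e+m^{-2/3+o(1)}$; see also~\cite{AAIKS}. That case of Theorem~\ref{thm:prior} is therefore known in a sharper form. Reductions between horizons related to our Lemma~\ref{lem:dilute} appear in~\cite{KK}.

\paragraph{Ranks and Numbers.}
The use of Ramsey's theorem to make an algorithm comparison-based goes back to~\cite{MSM}, and was brought to online selection in~\cite{CDFS,EFGT}. Gravin, Sun, and Tang~\cite{GST} proved that comparisons suffice whenever the objective itself is ordinal. For additive objectives they do not: with two selections, numerical values give a ratio of $0.492$ in the secretary problem and ranks only $0.488$~\cite{CCJ}. Theorem~\ref{thm:window} is a counterpart of the result of~\cite{GST} for such objectives. Scale-invariant stopping rules are used in~\cite{CFJ}. Our random shift is the shifting technique of~\cite{HM}, and our programs follow the linear programs for rank-based secretary rules in~\cite{BJS}. Schemes that approximate an optimal competitive ratio were introduced, for scheduling, in~\cite{GMMW}.

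\paragraph{Streaming.}
Guha and McGregor~\cite{GM} studied quantile estimation in random-order streams. Qiao and Zhang~\cite{QZ} obtained the ratio $1-O(1/\sqrt k)$ for $k$ selections with $O(\log k)$ words. Like~\cite{CDFSZ}, they give a small-space version of a particular algorithm, whereas we compare against all algorithms.

\section{Preliminaries}

Let $[j]=\{1,\dots,j\}$. We make no continuity assumption on distributions.

\paragraph{Stopping Rules.}
A rule for $(n,s)$ reads a stream of $s$ \emph{samples} followed by $n$ \emph{values} $X_1,\dots,X_n$. All $n+s$ \emph{entries} are independent draws from a distribution $F$ on $\R_+$ with finite mean. The rule may randomize. It stops at a time $\tau\in[n]\cup\{\infty\}$ and earns $X_\tau$, where $X_\infty=0$.

Let $M_j$ be the expected maximum of $j$ draws from $F$. It is non-decreasing and concave in $j$ with $M_0=0$, so
\begin{equation}\label{eq:concave}
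\min\{j/N,1\}\,M_N\le M_j\le\max\{j/N,1\}\,M_N\qquad\text{for all }j\ge0,\ N\ge1.
\end{equation}
A rule \emph{achieves $a$ on $F$} if $\E[X_\tau]\ge aM_n$. It has \emph{guarantee $a$} if it achieves $a$ on every $F$. Let $\alpha_{n,s}$ be the supremum of all guarantees.

\paragraph{Streaming Rules.}
A rule has $J$ \emph{states}, or uses $\log_2J$ bits, if between entries it retains only an element of $[J]$. Its decision and its next state may depend on its state, the current entry, the position in the stream, and fresh randomness. The position is thus supplied by a clock, which would cost $O(\log(n+s))$ bits to maintain. A distribution has \emph{range} $U\ge4$ if it is supported on $\{0\}\cup[1,U]$.

\paragraph{Selection Problems.}
A selection problem consists of a set $E$ of $T$ elements, a downward-closed family $\mathcal I$ of subsets of $E$, and a class of \emph{instances}. An instance is a joint law of an arrival order of $E$ and an integrable weight vector $X\in\R_+^E$. A rule sees the elements and their weights in order and accepts or rejects each immediately, keeping the accepted set in $\mathcal I$. It is given by an acceptance probability for each history of elements, weights, and earlier decisions. By Kuhn's theorem~\cite{Kuhn}, this also covers rules that randomize in advance. The benchmark is the expectation of $\opt(X)=\max_{I\in\mathcal I}\sum_{e\in I}X_e$, and guarantees are defined as above. We call the problem \emph{$\kappa$-regular} if the following hold.
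\begin{itemize}
\item[(R1)] Applying one non-decreasing map $\R_+\to\R_+$ with finite image to all weights of an instance gives an instance.
\item[(R2)] Conditioning an instance on an event $\{\max_eX_e<t\}$ of positive probability gives an instance.
\item[(R3)] Every instance satisfies $\E[\max_eX_e]\le\kappa\,\E[\opt(X)]$.
\end{itemize}
The i.i.d.\ problem for $(n,s)$ is $(1+s/n)$-regular by~\eqref{eq:concave}. Here $E$ is the set of positions, and samples belong to no set in $\mathcal I$. In the \emph{secretary problem} for $\mathcal I$, weights are deterministic and the order is uniformly random. It is $1$-regular once the elements that belong to no set in $\mathcal I$ are deleted, which we assume.

\section{Window Rules}\label{sec:window}

Fix a $\kappa$-regular problem with $T$ elements and optimal guarantee $\alpha$. For $\eps\in(0,1]$, let
\[
q=1+\eps\qquad\text{and}\qquad W=\lceil\kappa T/\eps^2\rceil .
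\]
Given a \emph{shift} $\xi\in\{0,\dots,W-1\}$ and $x>0$, write $\lfloor\log_qx\rfloor+\xi=wW+o$ with $w\in\mathbb Z$ and $0\le o<W$. We call $w$ the \emph{window} and $o$ the \emph{offset} of $x$. The number $0$ has window $-\infty$ and offset $0$. The \emph{pattern} of a sequence of weights lists their offsets and the outcome ($<$, $=$, or $>$) of comparing each two of their windows. There are at most $(TW)^T$ patterns of each length up to $T$, and a pattern determines the patterns of all prefixes. A \emph{pattern rule} depends on the weights seen so far only through their pattern. A \emph{window rule} draws $\xi$ uniformly at random and then follows a pattern rule.

A \emph{test} is an instance whose weights take finitely many values, all of them integer powers of $q$. Tests are always read with shift $0$. The \emph{top window} of a test is the highest window that occurs with positive probability. Let $v(x)=q^o$ if $x$ lies in the top window and has offset $o$, and $v(x)=0$ otherwise. For a pattern rule $r$ and a test $\mu$, let
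\[
A(r,\mu)=\E\Bigl[\sum_{e\text{ accepted}}v(X_e)\Bigr],\qquad B(\mu)=\E\bigl[\opt\bigl((v(X_e))_{e\in E}\bigr)\bigr].
\]
Let $\Lambda$ be the largest $\lambda\in[0,1]$ for which some pattern rule satisfies $A(r,\mu)\ge\lambda B(\mu)$ for all tests $\mu$. The maximum exists because pattern rules form a compact set on which $A(\cdot,\mu)$ is continuous.

\begin{theorem}\label{thm:window}
In every $\kappa$-regular problem $\alpha\le\Lambda$, and some window rule has guarantee at least $\Lambda-4\eps$.
\end{theorem}

\begin{corollary}\label{cor:sec}
Let $0<\eps\le1/2$. The following can be computed to within $\eps$, where rules may use the numerical weights.
\begin{itemize}
\item[(i)] The optimal guarantee of the secretary problem for a given downward-closed family on $T$ elements, in time $(T/\eps)^{O(T)}$.
\item[(ii)] The optimal guarantee of the secretary problem with at most $k$ selections, in the worst case over the number of elements, in time $(k/\eps)^{O(k/\eps^2)}$.
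\end{itemize}
\end{corollary}

The theorem is the combination of Lemmas~\ref{lem:lift} and~\ref{lem:ramsey} below.

\subsection{From Tests to All Instances}

\begin{lemma}\label{lem:lift}
Let $\lambda\in[0,1]$, and let $r$ be a pattern rule with $A(r,\mu)\ge\lambda B(\mu)$ for all tests $\mu$. Then the window rule that follows $r$ has guarantee at least $\lambda-4\eps$.
\end{lemma}

\begin{proof}
Fix an instance and a shift $\xi$. For $w\in\mathbb Z$, let $C_w$ be the event that all weights lie in windows at most $w$. Let $v_w(x)=q^o$ if $x$ has window $w$ and offset $o$, and $v_w(x)=0$ otherwise. We claim that
\begin{equation}\label{eq:perwindow}
\E\Bigl[\mathbf 1_{C_w}\sum_{e\text{ accepted}}v_w(X_e)\Bigr]\ge\lambda\,\E\bigl[\mathbf 1_{C_w}\opt\bigl((v_w(X_e))_{e}\bigr)\bigr].
\end{equation}
Both sides vanish unless $w$ is the highest window present with positive probability. In that case condition on $C_w$, which is allowed by (R2). For $j\in\N$, map each weight $x$ in the windows $w-j,\dots,w$ to $q^{\lfloor\log_qx\rfloor+\xi}$, and each lower weight to $q^{(w-j-1)W}$. By (R1) the result is a test with top window $w$. For each realization and all large $j$, its pattern equals the pattern of the original weights under shift $\xi$. The hypothesis and bounded convergence give~\eqref{eq:perwindow}.

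Multiply~\eqref{eq:perwindow} by $q^{wW-\xi}$. For $x$ in window $w$, this turns $v_w(x)$ into $q^{\lfloor\log_qx\rfloor}\in(x/q,x]$. Let $V=\max_eX_e$. The integrands vanish unless $w$ is the window of $V$. Summing over $w$ therefore shows that the expected reward under shift $\xi$ is at least $(\lambda/q)\,\E[\opt(X')]$, where $X'_e=X_e$ if $X_e$ shares a window with $V$, and $X'_e=0$ otherwise.

Now average over $\xi$. Two numbers $0<x\le V$ lie in different windows with probability at most $(1+\log_q(V/x))/W$. Since $x\ln(V/x)\le V$ and $\ln q\ge\eps/2$, we get $\E_\xi[X_e-X'_e]\le3V/(\eps W)$ for every $e$. By (R3),
\[
\E[\opt(X')]\ge\E[\opt(X)]-\frac{3T}{\eps W}\,\E[V]\ge(1-3\eps)\,\E[\opt(X)].
\]
Finally, $\lambda(1-3\eps)/(1+\eps)\ge\lambda-4\eps$.
\end{proof}

\subsection{From Arbitrary Rules to Pattern Rules}

We use Ramsey's theorem~\cite{Ramsey}: if the $T$-element subsets of $\N$ are colored with finitely many colors, then there is an infinite set all of whose $T$-element subsets have the same color.

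\begin{lemma}\label{lem:ramsey}
For every $a\in(\Lambda,1]$ there is a finite set of tests such that no rule achieves $a$ on all of them. Here rewards are measured in the true weights.
\end{lemma}

\begin{proof}
Suppose that there is no such set. There are countably many histories whose weights are powers of $q$, so the restrictions of rules to these histories form a compact set in the product topology. The expected reward on a test is a polynomial in finitely many coordinates. By the finite intersection property, one rule $r$ achieves $a$ on all tests. We will deduce that $\Lambda\ge a$, a contradiction.

Fix $\eta\in(0,a/T)$. Given $h_1<\dots<h_T$ in $\N$, consider the histories whose weights have the form $q^{h_jW+o}$ with $j\in[T]$ and $0\le o<W$. Encode such a history by its elements, its decisions, and its sequence of pairs $(j,o)$. The set of codes is finite and does not depend on $h_1,\dots,h_T$. Color $\{h_1,\dots,h_T\}$ by the table that lists, for each code, the acceptance probability of $r$ rounded down to a multiple of $\eta$. Let $H$ be an infinite monochromatic set.

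Take a history whose weights are powers of $q$ with windows in $H$. Extend its distinct windows to a $T$-element subset of $H$ by adding larger ones. Its code with respect to this subset depends on the weights only through their pattern. The common color thus defines a pattern rule $\tilde r$ whose acceptance probabilities are within $\eta$ of those of $r$ on all such histories. It respects $\mathcal I$ because we rounded down.

Let $\mu$ be a test with windows $w_1<\dots<w_d$. Choose $g_1<\dots<g_d$ in $H$, and replace each weight $q^{w_jW+o}$ by $q^{g_jW+o}$. By (R1) this gives a test $\mu'$, and it has the same patterns as $\mu$. On any realization of $\mu'$, the rules $r$ and $\tilde r$ can be coupled to accept the same set with probability at least $1-T\eta$. Hence $\tilde r$ achieves $a-T\eta$ on $\mu'$.

Divide all weights of $\mu'$ by $q^{g_dW}$. Those in the top window become $v(X_e)$. The others become at most $\delta=q^{(g_{d-1}+1-g_d)W}$, where we put $\delta=0$ if $d=1$. Thus
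\[
A(\tilde r,\mu)+T\delta\ge(a-T\eta)B(\mu).
\]
As $H$ is infinite, we may let $g_d\to\infty$, so that $\delta\to0$. The rule $\tilde r$ does not depend on $\mu$, so $\Lambda\ge a-T\eta$. Now let $\eta\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sec}}

By rescaling $\eps$, it suffices to obtain error $O(\eps)$ when $1/\eps$ is an integer.

For (i), a test is a deterministic weight vector, and $A$ and $B$ depend only on its pattern. There are therefore at most $(TW)^T$ distinct constraints $A\ge\lambda B$. Describe a pattern rule in sequence form~\cite{vS}, with one variable for the probability that it makes a given sequence of decisions on a given sequence of elements with a given pattern. These variables range over a polytope with $(TW)^{O(T)}$ explicit constraints, and $A$ is linear in them. So $\Lambda$ is the value of a linear program of size $(T/\eps)^{O(T)}$.

For (ii), let $\gamma_n$ be the optimal guarantee with $n$ elements. The names of elements are irrelevant here, since a rule can assign them at random. Inserting a zero at a random position shows that $\gamma_n\ge\gamma_{n+1}$. Put $R=1/\eps$, $N=k/\eps^2$, and $K=N+R$. By (i), it suffices to prove $\gamma_n\ge\gamma_N-3\eps$ for $n\ge K/\eps$.

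Break ties at random, and cut the sequence into $K$ blocks of length $\lfloor n/K\rfloor$, discarding the rest. The \emph{floor} is the largest weight in the first $R$ blocks. From each later block take the first weight above the floor, or $0$ if there is none. This produces, online, an exchangeable sequence of length $N$, to which we apply a rule for $N$ elements. A given one of the $k$ largest weights is missing from this sequence only in three cases: it is discarded; one of the $k$ largest weights lies in the first $R$ blocks; or it lies in a later block that contains another weight above the floor. These have probability at most $K/n$, $kR/K$, and $1/(R+1)$, respectively, and each of these numbers is at most $\eps$. \qed

\section{The Optimal Guarantee for Every Number of Samples}\label{sec:lp}

We return to i.i.d.\ values with $s=\lfloor\beta n\rfloor$ samples.

\begin{theorem}\label{thm:lp}
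For every $\beta\ge0$ the limit $\alpha(\beta)=\lim_{n\to\infty}\alpha_{n,\lfloor\beta n\rfloor}$ exists. For every $\eps\in(0,1)$ there is an explicit linear program, which can be constructed and solved in time $2^{\poly((1+\beta)/\eps)}$, whose value is within $\eps$ of $\alpha(\beta)$. For all $n\ge\poly((1+\beta)/\eps)$, its solution yields a rule with guarantee at least $\alpha_{n,\lfloor\beta n\rfloor}-\eps$.
\end{theorem}

Two things keep Theorem~\ref{thm:window} from giving this directly: the horizon is unbounded, and there are infinitely many tests. We deal with the first in Section~\ref{sec:horizon} and with the second in Section~\ref{sec:finite}. Throughout, $1/\eps\ge5$ is an integer, and
\[
R=\lceil(1+\beta)/\eps^2\rceil,\qquad N=R/\eps,\qquad S=\lceil\beta N\rceil+R .
\]

\subsection{Reduction to a Fixed Horizon}\label{sec:horizon}

For $n\ge N$, let $\rho=(1-\eps)N/n$. Let $F^{(n)}$ be the law of a variable that is drawn from $F$ with probability $\rho$ and is $0$ otherwise.

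\begin{lemma}\label{lem:dilute}
Let $n\ge N$. For every rule $r$ for $(n,s)$ there is a rule $r'$ for $(N,S)$ such that, for all $F$ and $a\in[0,1]$, if $r$ achieves $a$ on $F^{(n)}$ then $r'$ achieves $a-4\eps$ on $F$.
\end{lemma}

\begin{proof}
The rule $r'$ marks each of $n+s$ virtual positions independently with probability $\rho$. Let $Y$ and $Y'$ be the numbers of marked values and marked samples. If $Y>N$ or $Y'>S$, it gives up. Otherwise it fills the marked positions with its own values and samples, in order, fills the other positions with zeros, and follows $r$.

We have $\E[Y]=N-R$ and $\E[Y']\le S-R$, and the variances are at most $N$ and $\beta N$. By Chebyshev's inequality, $r'$ gives up with probability at most $(1+\beta)N/R^2\le\eps$. Moreover $\E[(Y-N)_+]\le\sqrt N\le\eps N$. So~\eqref{eq:concave} yields
\[
\E[M_Y]\ge(1-2\eps)M_N\qquad\text{and}\qquad\E[M_Y\mathbf 1_{\text{give up}}]\le2\eps M_N .
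\]
On $F^{(n)}$ the rule $r$ earns at least $a\,\E[M_Y]$, and giving up forfeits at most $\E[M_Y\mathbf 1_{\text{give up}}]$ of this.
\end{proof}

For the converse we would like to replace each block of consecutive entries by its maximum. The maximum of a block cannot be recognized online, so we use the first entry above a floor instead. The floor is chosen so that the resulting variables are still i.i.d.

\begin{lemma}\label{lem:blocks}
Let $n\ge2N/\eps$. A rule for $(N,S)$ with guarantee $a$ yields a rule for $(n,s)$ with guarantee $a-7\eps$. The new rule stores at most $N+S+1$ entries and $O(\log(N+S))$ further bits, besides any random choices that the given rule makes in advance.
\end{lemma}

\begin{proof}
Let $K=R+S+N$ and $\ell=\lfloor(n+s)/K\rfloor$. Since $(1+\beta)N\le K\le(1+3\eps)(1+\beta)N$, we have
\[
n\ge N\ell\ge(1-3\eps)n-2N\ge(1-4\eps)n .
\]
Cut the last $K\ell$ entries into blocks of length $\ell$: first $R$ \emph{reference blocks}, then $S$ \emph{sample blocks}, then $N$ \emph{value blocks}. The value blocks contain only values, as $N\ell\le n$.

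When a block begins, give it an independent uniform tag from $[K^2/\eps]$. The \emph{key} of an entry is the pair consisting of the entry and the tag of its block, and keys are ordered lexicographically. The \emph{floor} is the largest key in the reference blocks. A later entry \emph{passes} if its key is strictly larger than the floor. For each later block, let $Z$ be its first passing entry, or $0$ if it has none.

Feed these $S+N$ numbers to the given rule as soon as each is determined. If it stops at a passing entry, stop at that entry. The memory bound is clear. Conditional on the floor the numbers $Z$ are i.i.d., so we earn at least $a$ times the expectation of their maximum $Z^*$ over the value blocks. It remains to show that $\E[Z^*]\ge(1-7\eps)M_n$.

Condition on the floor, and let $t$ be its first coordinate. Let $\pi$ be the probability that a block contains a passing entry, and $y(x)$ the probability that it contains an entry of size at least $x$. If $0<x\le t$, then $\Pr[Z\ge x]=\pi$. If $x>t$, every entry of size at least $x$ passes, and it equals $Z$ unless an earlier entry of its block passes. Hence $\Pr[Z\ge x]\ge\ell\,\Pr[X_1\ge x]\,(1-\pi)\ge(1-\pi)y(x)$. In both cases
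\[
\Pr[Z\ge x]\ge(1-\pi)\min\{\pi,y(x)\}.
\]
The function $\varphi(u)=1-(1-u)^N$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. It follows that $\Pr[Z^*\ge x]\ge(1-\pi)\varphi(\pi)\varphi(y(x))$. Integrating over $x$ gives
\[
\E[Z^*\mid\text{floor}]\ge\bigl(1-\pi-(1-\pi)^N\bigr)M_{N\ell}.
\]
By symmetry between blocks, $\E[\pi]\le1/(R+1)\le\eps$. The quantity $\E[(1-\pi)^N]$ is the probability that no entry of a value block passes. The tags are distinct except with probability $\eps$, so by symmetry this is at most $\eps+R/(R+N)\le2\eps$. Finally, $M_{N\ell}\ge(1-4\eps)M_n$ by~\eqref{eq:concave}.
\end{proof}

\subsection{Reduction to Finitely Many Tests}\label{sec:finite}

We apply Section~\ref{sec:window} to the problem for $(N,S)$, with $T=N+S$ and $\kappa=T/N$. A test is now a distribution $F$ on finitely many powers of $q$. Put
\[
h=\frac{\eps}{8T^3},\qquad L=\frac2h+2,\qquad D=\Bigl\lceil\frac{LWq^W}{h^2}\Bigr\rceil .
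\]
Let $\mathcal D$ be the set of tests with windows in $[L]$ and top window $L$ whose probabilities are multiples of $1/D$. Then $|\mathcal D|\le(D+1)^{LW}=2^{\poly((1+\beta)/\eps)}$.

\begin{lemma}\label{lem:net}
Let $\lambda\in[0,1]$. If a pattern rule satisfies $A\ge\lambda B$ on $\mathcal D$, then it satisfies $A\ge(\lambda-\eps)B$ on all tests.
\end{lemma}

\begin{proof}
The top window of a test may have arbitrarily small probability, so we normalize before we approximate. Let $\bar v=\E[v(X_1)]>0$, and let $F^*$ be the distribution with $F^*(x)=v(x)F(x)/\bar v$. Let $P_i$ be the law of the stream in which $X_i$ is drawn from $F^*$ and all other entries from $F$, independently. Then
\[
\frac A{\bar v}=\sum_{i=1}^NP_i[\tau=i],\qquad
\frac B{\bar v}=\sum_{i=1}^NP_i\bigl[i\text{ is the first index maximizing }v(X_j)\bigr]\ge1 .
\]
Under $P_i$ the value $X_i$ lies in the top window. Both probabilities therefore depend only on the law of the pattern under $P_i$. Suppose that we can move from $F$ to a test in $\mathcal D$ while changing each of these $N$ laws by at most $\theta$ in total variation. Then each sum changes by at most $N\theta$, and $B/\bar v\ge1$ gives $A\ge(\lambda-2N\theta)B$ for $F$. We move in three steps.

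First, go through the windows below the top one in increasing order and collect them into groups, starting a new group whenever the next window would take the mass of the current group above $h$. Each group is a single window or has mass at most $h$. Any two consecutive groups have total mass more than $h$, so there are at most $2/h+1$ groups. Merge each group into one window, keeping the offsets, and renumber the windows so that they lie in $[L]$ and the top one is $L$. The pattern changes only if two entries fall into the same group of mass at most $h$. This has probability at most $T^2h/2$.

Second, with probability $h$ replace a draw by a draw conditioned on the top window. This leaves $F^*$ unchanged, changes $F$ by at most $h$ in total variation, and ensures that $\bar v\ge h$.

Third, round the $LW$ probabilities to multiples of $1/D$, changing each by at most $1/D$ and keeping their sum. This changes $F$ by at most $h$. It changes the measure $vF$ by at most $q^WLW/D\le h^2$ in $\ell_1$. So the top window keeps positive mass, and $F^*$ changes by at most $h^2/\bar v\le h$ in total variation.

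Altogether $\theta\le T^2h/2+2Th+h\le4T^2h$, and thus $2N\theta\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

For a pattern $\omega$ of length $T$, let $\omega_i$ be the pattern of its first $S+i$ entries. The program has a variable $y(\cdot)\ge0$ for each pattern of length $S+i$ with $i\in[N]$, which stands for the probability of stopping at $X_i$ on that pattern. It is
\begin{align*}
\text{maximize }\ \lambda\quad\text{subject to}\quad
&\sum_{i=1}^Ny(\omega_i)\le1&&\text{for every pattern $\omega$ of length $T$},\\
&\E_F\Bigl[\sum_{i=1}^Nv(X_i)\,y(\omega_i)\Bigr]\ge\lambda\,\E_F\bigl[\max_{i\in[N]}v(X_i)\bigr]&&\text{for every }F\in\mathcal D,
\end{align*}
where $\omega$ in the second line is the pattern of the stream. Every pattern rule gives a solution of the first set of constraints. Conversely, a solution is implemented by stopping at $X_i$, if it is reached, with probability $y(\omega_i)/(1-\sum_{j<i}y(\omega_j))$. The coefficients are rational, and can be computed by enumerating $(LW)^T$ streams for each $F$. The program can thus be constructed and solved in time $2^{\poly((1+\beta)/\eps)}$.

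Let $\lambda^*$ be its value. Since $\mathcal D$ consists of tests, Theorem~\ref{thm:window} gives $\alpha_{N,S}\le\Lambda\le\lambda^*$. By Lemmas~\ref{lem:net} and~\ref{lem:lift}, an optimal solution gives a window rule for $(N,S)$ with guarantee $\lambda^*-5\eps$. Lemmas~\ref{lem:blocks} and~\ref{lem:dilute} now show that
\begin{equation}\label{eq:sandwich}
\lambda^*-12\eps\le\alpha_{n,\lfloor\beta n\rfloor}\le\lambda^*+4\eps\qquad\text{for all }n\ge2N/\eps,
\end{equation}
where the lower bound is attained by the rule of Lemma~\ref{lem:blocks}. As $\eps$ is arbitrary, the limit $\alpha(\beta)$ exists, and it also satisfies~\eqref{eq:sandwich}. Rescaling $\eps$ completes the proof. \qed

\section{Streaming Rules}\label{sec:stream}

A \emph{rounded} entry is one that has been rounded down to a power of $q=1+\eps'$, for some $\eps'=\Theta(\eps)$, with zero left unchanged. Rounding all entries preserves the i.i.d.\ property and costs at most $\eps'$ in the guarantee. For range $U$, a rounded entry takes $\log_2\log_2U+O(\log(2/\eps))$ bits.

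\begin{theorem}\label{thm:stream}
Let $\beta\ge0$, $\eps\in(0,1)$, $n\in\N$, and $s=\lfloor\beta n\rfloor$. There is a rule for $(n,s)$ with guarantee at least $\alpha_{n,s}-\eps$ that stores $\poly((1+\beta)/\eps)$ rounded entries and as many further bits. On distributions of range $U$ it uses $O_{\beta,\eps}(\log\log U)$ bits.
\end{theorem}

\begin{theorem}\label{thm:one}
Under the same assumptions, there is a rule for $(n,s+n\lceil4/\eps\rceil)$ with guarantee at least $\alpha_{n,s}-\eps$ that stores one rounded entry and $O_{\beta,\eps}(1)$ further bits.
\end{theorem}

\begin{theorem}\label{thm:space}
Let $a\in(0,1)$ and $n\ge(16/a)\log_2U$. A rule with any number of samples that achieves $a$ on all distributions of range $U$ has at least $(a/16)\lfloor\log_{4/a}U\rfloor$ states. It thus uses at least $\log_2\log_2U-O_a(1)$ bits.
\end{theorem}

Rubinstein et al.~\cite{RWW} proved that for every $\eps>0$ there is an integer $\beta$ with $\alpha_{n,\beta n}\ge\alpha^*-\eps$ for all large $n$. By Theorem~\ref{thm:one}, the guarantee $\alpha^*-\eps$ is then attainable for all large $n$ with $O_\eps(n)$ samples and $\log_2\log_2U+O_\eps(1)$ bits. By Theorem~\ref{thm:space}, this is optimal up to the additive constant.

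\subsection{Proof of Theorem~\ref{thm:stream}}

Take $\eps$, $N$, and $S$ as in Section~\ref{sec:lp}, and round all entries. If $n<2N/\eps$, store the entire stream and follow a rule with guarantee $\alpha_{n,s}-\eps$. Otherwise apply Lemma~\ref{lem:blocks} to the window rule obtained from the linear program. This stores $N+S+1$ rounded entries, two tags, the shift, and a constant number of flags. Its guarantee is at least $\lambda^*-13\eps$, which by~\eqref{eq:sandwich} is at least $\alpha_{n,s}-17\eps$. Now rescale $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

The stored entry fixes a scale, and later entries are described relative to it. Values above the scale are accepted at once. For this to work the rule must not have stopped too early, which we ensure by the familiar device of a rare, very large value (see~\cite{CDFS,CZ}).

\begin{lemma}\label{lem:survive}
A rule for $(n,s)$ with guarantee $a$ satisfies $\sum_{i=1}^n\Pr[\tau\ge i]\ge an$ on every distribution.
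\end{lemma}

\begin{proof}
The event $\{\tau\ge i\}$ is independent of $X_i$, so $aM_n\le\E[X_\tau]\le\E[X_1]\sum_i\Pr[\tau\ge i]$. Apply this to the distribution that gives $1/\delta^2$ with probability $\delta$, and a draw from the given distribution otherwise. As $\delta\to0$, we have $\delta\,\E[X_1]\to1$ and $\delta M_n\to n$, and the law of the stream converges in total variation to the original one.
\end{proof}

Let $1/\eps\ge2$ be an integer. We use $n/\eps$ further samples and lose $4\eps$, which gives the theorem after rescaling. Round all entries, and from now on let $F$ be the rounded distribution. Let $r$ be the rule of Theorem~\ref{thm:stream}, with guarantee $a\ge\alpha_{n,s}-\eps$.

Store the maximum $V$ of the first $n/\eps$ samples. Call a later entry $x$ \emph{high} if $x>V$. Put $g(x)=x$ if $\eps^2V\le x\le V$, and $g(x)=0$ otherwise. Run $r$ on the numbers $g(x)/(\eps^2V)$, or on zeros if $V=0$. These have range $\eps^{-2}$, so $r$ uses $O_{\beta,\eps}(1)$ bits. Accept the first value that is high or at which $r$ stops.

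Condition on $V$. Let $p=\Pr[X_1>V]$ and $Y_i=g(X_i)$. Let $\tau$ be the stopping time of $r$, and $\sigma\in[n]\cup\{\infty\}$ the index of the first high value. The reward is at least
\[
Y_\tau\mathbf 1_{\sigma=\infty}+\sum_{i=1}^nX_i\mathbf 1_{X_i>V}\mathbf 1_{\tau\ge i,\,\sigma\ge i}.
\]
If $X_i$ is high then $Y_i=0$, and the other $Y_j$ are independent of $X_i$. Hence $\E[\mathbf 1_{\sigma<\infty}\max_jY_j]\le np\,\E[\max_jY_j]$, and the first term has expectation at least $(a-np)\E[\max_jY_j]$. Next, the event $\{\tau\ge i,\sigma\ge i\}$ is independent of $X_i$ and has probability at least $\Pr[\tau\ge i]-np$. By Lemma~\ref{lem:survive}, the second term has expectation at least $(a-np)\,n\,\E[X_1\mathbf 1_{X_1>V}]$. Both terms are non-negative, and
\[
\max_iX_i\le\max_iY_i+\sum_iX_i\mathbf 1_{X_i>V}+\eps^2V .
\]
The expected reward given $V$ is therefore at least $(a-np)M_n-\eps^2V$. By symmetry $\E[np]\le\eps$, and by~\eqref{eq:concave} $\E[V]\le M_n/\eps$. So we achieve $a-2\eps$ on $F$, and rounding costs another $\eps$. \qed

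\subsection{Proof of Theorem~\ref{thm:space}}

Let $c=4/a$ and $d=\lfloor\log_cU\rfloor$, where we may assume $d\ge1$. For $j\in[d]$, let $F_j$ put mass $1/n$ on $c^j$, mass $1/(2d)$ on each of $c^0,\dots,c^{j-1}$, and the rest on $0$. Let $p_j$ be the probability that the rule accepts $c^j$ under $F_j$. The rule earns at most $c^{j-1}+p_jc^j$, while $M_n\ge c^j/2$. Hence $p_j\ge a/2-1/c=a/4$.

Suppose that the rule has $J$ states. Let $f_{t,z}(i)$ be the probability that it stops when it reads $X_t=c^i$ in state $z$, and put $G_{t,z}(j)=\sum_{i=0}^{j-1}f_{t,z}(i)$. Let $\nu_j(t,z)$ be the probability under $F_j$ that it reaches $X_t$ in state $z$. Since $X_t$ is independent of the state and the rule stops at most once,
\[
p_j=\frac1n\sum_{t,z}\nu_j(t,z)f_{t,z}(j)\qquad\text{and}\qquad\frac1{2d}\sum_{t,z}\nu_j(t,z)G_{t,z}(j)\le1 .
\]
By the second relation, the pairs $(t,z)$ with $G_{t,z}(j)\ge1$ contribute at most $2d/n$ to $p_j$. For each of the $nJ$ pairs $(t,z)$, the sum of $f_{t,z}(j)$ over all $j$ with $G_{t,z}(j)<1$ is at most $2$. Summing over $j$ and using $\nu_j\le1$ gives
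\[
\frac{ad}4\le\sum_{j=1}^dp_j\le\frac{2d^2}n+2J .
\]
As $n\ge16d/a$, it follows that $J\ge ad/16$. \qed

\section{Known Priors}\label{sec:prior}

Suppose now that $F$ is drawn from a prior $\theta$ that the gambler knows, and that samples and values are then drawn independently from $F$. She can ignore $\theta$ and obtain $\alpha(\beta)-o(1)$. In the worst case she can do no better.

\begin{theorem}\label{thm:prior}
For all $\beta\ge0$ and $\eps>0$ there are $m,n_0\in\N$ with the following property. For every $n\ge n_0$ there is a prior $\theta$ on at most $m$ finitely supported distributions such that every rule for $(n,\lfloor\beta n\rfloor)$, which may depend on $\theta$, satisfies
\[
\E[X_\tau]\le(\alpha(\beta)+\eps)\,\E[\max\{X_1,\dots,X_n\}].
\]
\end{theorem}

\begin{proof}
Take $\eps$, $N$, $S$, and $\lambda^*$ as in Section~\ref{sec:lp}, and let $a=\lambda^*+5\eps$. By~\eqref{eq:sandwich}, $a\le\alpha(\beta)+17\eps$, so after rescaling it suffices to prove the bound with factor $a$. We may assume that $a\le1$. Since $a-4\eps>\Lambda$, Lemma~\ref{lem:ramsey} gives tests $F_1,\dots,F_m$ such that no rule for $(N,S)$ achieves $a-4\eps$ on all of them. They do not depend on $n$. By Lemma~\ref{lem:dilute}, for $n\ge N$ no rule for $(n,\lfloor\beta n\rfloor)$ achieves $a$ on all of $F_1^{(n)},\dots,F_m^{(n)}$.

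We finish with a minimax step, as in~\cite{CDFSZ}. Let $O_j>0$ be the expected maximum of $n$ draws from $F_j^{(n)}$, and let $z_j(r)$ be the expected reward of a rule $r$ on $F_j^{(n)}$ divided by $O_j$. The vectors $z(r)\in\R^m$ form a convex set, because rules can be mixed. This set is disjoint from the open orthant $(a,\infty)^m$. By the separating hyperplane theorem there is a probability vector $u$ with $\sum_ju_jz_j(r)\le a$ for all $r$. Give $F_j^{(n)}$ a prior probability proportional to $u_j/O_j$. The ratio of $\E[X_\tau]$ to the expected maximum is then exactly $\sum_ju_jz_j(r)$.
\end{proof}

\end{document}
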